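\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}

\title{Independent Composition Is Nearly Optimal for Every Private Task,\\ with Application to Multi-label PATE}
\author{Claude}
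\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one person can affect the inputs of $k$ analyses, the usual practice is to privatize each analysis separately and add up the R\'enyi DP (RDP) costs. We prove that this is essentially optimal for every finite task with bounded loss. If some $(\alpha,\epsilon)$-RDP mechanism solves $k$ instances jointly, then one instance can be solved with $(\alpha,O(\epsilon/k))$-RDP and nearly the same loss. This holds for all orders from $2$ up to a constant times $k/\epsilon$. If the joint mechanism is $(\epsilon,\delta)$-DP for a small $\delta\ge e^{-k}$, then independent runs achieve $(O(\epsilon),\delta')$-DP, where $\log(1/\delta')$ is smaller than $\log(1/\delta)$ by a factor $O(\log(\log(1/\delta)/\epsilon))$. We show that a factor $\log\log(1/\delta)$ must sometimes be lost. Both results are direct product theorems: they apply even if the joint mechanism succeeds with exponentially small probability. As an application, in the worst case and with no bound on the number of voters, no aggregator for PATE is substantially better than the best one that labels each query separately.
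\end{abstract}

\section{Introduction}

Composition is the basic design principle of differential privacy. A computation is cut into pieces, each piece is made private, and a composition theorem bounds the total privacy loss \citep{drv10,kov15,mironov17}. Private Aggregation of Teacher Ensembles (PATE) is a typical example \citep{pate17,pate18}: it labels many public points, and solves one private selection problem for each.

A recurring goal is to avoid paying for every piece. \citet{zw22} release a whole set of top candidates with one stability test, at a cost independent of the size of the set. They apply this to multi-label PATE, where the cost is then independent of the number of labels. Across queries, however, they still compose. Is that remaining cost necessary?

To see what is at stake, take $k$ vote histograms and ask for the winner of each histogram whose lead is at least $\Delta$. If \emph{all} $k$ leads are promised to be that large, one test of the smallest lead suffices, and $\Delta=O(\log(1/\delta)/\epsilon)$ is enough for every $k$ \citep{dl09}. Without the promise, a joint mechanism still has much freedom. It can correlate its noise, share thresholds, and move its budget to the instances that need it. For counting and selection, arguments tailored to the problem show that this freedom gains little. We ask whether there is \emph{any} task for which it gains a lot, and show that there is none.

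Our contributions are as follows.
\begin{enumerate}
\item We prove a direct product theorem for RDP. For every task, the cost of $k$ instances is $k$ times the cost of one, up to a constant factor and a small change in the loss (Theorem~\ref{thm:rdp}).
\item We prove a direct product theorem for $(\epsilon,\delta)$-DP. It includes a converse to advanced composition with the sharp rate $\epsilon/\sqrt{k\log(1/\delta)}$ (Theorem~\ref{thm:dp}).
\item We show that the doubly logarithmic loss in Theorem~\ref{thm:dp} is necessary (Theorem~\ref{thm:tight}). For constant $\epsilon$, this determines the largest possible advantage of joint mechanisms over independent ones.
\item We extend the results to PATE aggregators that see the individual votes (Section~\ref{sec:pate}).
\end{enumerate}

\noindent\textbf{Related work and novelty.}
The optimal composition theorems of \citet{kov15} and \citet{mv16} determine the privacy of a sequence of mechanisms from their parameters. They do not say whether a different algorithm could solve the same problems more privately. \citet{cactus22} optimize an additive noise distribution for many compositions, taking independent composition as given. Lower bounds against all joint mechanisms are known for particular tasks, including counting queries \citep{ht10,buv14,su16} and selection \citep{su17}; see \citet{flt26} for a recent common treatment. \citet{bns16} raised the direct sum problem for private learning. They work with one table of multi-labeled rows, prove lower bounds that grow polynomially in $k$, and use stability to remove the dependence on $k$ for some realizable classes. We work with $k$ separate inputs, as in the composition experiment of \citet{drv10}. To our knowledge, no earlier result compares joint and independent mechanisms for arbitrary tasks.

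Several ingredients have antecedents. Tensoring a dual solution is a familiar way to prove product theorems \citep{lss08}. Moving the input by about $\log(1/\delta)/\epsilon$ steps to expose the role of $\delta$ follows \citet{su16}. Random delays come from packet routing \citep{lmr94}. Theorem~\ref{thm:tight} is modeled on the result of \citet{dk22} that independent bounded noise is suboptimal when $\delta$ is near $e^{-k}$. The main new step is to read the dual solution for one instance as a flow on inputs, and to run that flow in time so that $k$ copies can be run together.

\section{Preliminary}

\begin{definition}[Task]
A task consists of finite sets $\cX$ and $\cY$, a symmetric and reflexive neighbor relation $\sim$ on $\cX$, and a loss $\ell:\cX\times\cY\to[0,1]$. A \emph{single mechanism} $\cN$ is a randomized map from $\cX$ to $\cY$. Its loss is $\max_x\E\,\ell(x,\cN(x))$.
\end{definition}

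An input may be a dataset, a histogram, a graph or a stream. The loss may be the indicator of an unacceptable answer, and it may vanish on inputs for which no guarantee is wanted. None of our bounds depends on $|\cX|$ or $|\cY|$.

\begin{definition}[Joint mechanism]
Tuples $\bx,\bx'\in\cX^k$ are neighbors if $x_i\sim x_i'$ for every $i$. A \emph{joint mechanism} $\cM$ is a randomized map from $\cX^k$ to $\cY^k$. Write $\bar\ell(\bx,\by)=\frac1k\sum_i\ell(x_i,y_i)$. The loss of $\cM$ is $\max_{\bx}\E\,\bar\ell(\bx,\cM(\bx))$. We call $\cM$ \emph{$(a,p)$-accurate} if $\Pr[\bar\ell(\bx,\cM(\bx))\le a]\ge p$ for every $\bx$. The \emph{independent composition} $\cN^{\otimes k}$ applies $\cN$ independently to each coordinate.
\end{definition}

\noindent\textbf{Symbols and notations.}
Logarithms are natural and $t_+=\max\{t,0\}$. We write $|P|$ for the total mass of a nonnegative vector, and $\cM(\by|\bx)$ for an output probability. Throughout, $k$ counts instances and $a\in[0,1]$ is a loss level.

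\begin{definition}[DP and RDP \citep{dmns06,mironov17}]
A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$. It is $(\alpha,\epsilon)$-RDP if they satisfy $\sum_yP(y)^\alpha P'(y)^{1-\alpha}\le e^{(\alpha-1)\epsilon}$.
\end{definition}

If $\cN$ is $(\alpha,\epsilon/k)$-RDP, then $\cN^{\otimes k}$ is $(\alpha,\epsilon)$-RDP and has the same loss. We seek a converse.

\section{Methods}

Section~\ref{sec:results} states the theorems. Sections~\ref{sec:cert} and~\ref{sec:sched} turn the hardness of one instance into a weighted walk on inputs. Sections~\ref{sec:rdp} and~\ref{sec:dp} run $k$ such walks against a joint mechanism. Section~\ref{sec:tight} gives the separating example and Section~\ref{sec:pate} treats PATE.

\subsection{Direct product theorems}\label{sec:results}

\begin{theorem}[RDP]\label{thm:rdp}
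For every $\eta\in(0,1)$ there is $C=O(\eta^{-5})$ such that the following holds for every task, every $\alpha\ge2$ and every $\epsilon>0$. Let $\cM$ be an $(\alpha,\epsilon)$-RDP joint mechanism, and suppose that either
\begin{enumerate}
\item[(a)] $\cM$ has loss at most $a$, in which case put $\epsilon'=\epsilon$; or
\item[(b)] $\cM$ is $(a,p)$-accurate, in which case put $\epsilon'=\epsilon+\frac{\log(2/p)}{\alpha-1}$.
\end{enumerate}
If $k\ge C(\alpha-1)\epsilon'$, then some $(\alpha,C\epsilon'/k)$-RDP single mechanism has loss at most $a+\eta$.
\end{theorem}

Let $r_k(a)$ be the least RDP parameter of order $\alpha$ at which $k$ instances can be solved with loss at most $a$. Part (a) and composition give
\[
\frac kC\,\min\Big\{r_1(a+\eta),\frac1{\alpha-1}\Big\}\ \le\ r_k(a)\ \le\ k\,r_1(a).
\]
The quantity $r_1$ is given by a convex program whose size does not depend on $k$. Write $r$ for the minimum on the left. By part (b), an $(a,p)$-accurate mechanism with $\epsilon\le kr/(2C)$ has $p\le2e^{-(\alpha-1)rk/(2C)}$.

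\begin{theorem}[Approximate DP]\label{thm:dp}
For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for every task. Let $0<\epsilon\le1$, $k\ge16$ and $L=\log(1/\delta)$, with
\[
C\log\Big(\frac{\log k}{\epsilon}\Big)\le L\le k .
\]
Suppose that some $(\epsilon,\delta)$-DP joint mechanism is $(a,\delta^c)$-accurate.
\begin{enumerate}
\item[(a)] There is a single mechanism $\cN$ with loss at most $a+\eta$ such that
\[
\cN^{\otimes k}\text{ is }(C\epsilon,e^{-L'})\text{-DP},\qquad L'=\frac{L}{C\log(L/\epsilon)} .
\]
\item[(b)] There is a single mechanism with loss at most $a+\eta$ that is $(t\epsilon_0,\epsilon_0/t)$-DP for all $1\le t\le\sqrt{k/L}$, where $\epsilon_0=C\epsilon/\sqrt{k\log(1/\delta)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:dp} also covers bounds on the expected loss. By Markov's inequality a mechanism of loss $a$ is $(a+\eta,\eta/2)$-accurate, and $\delta^c\le\eta/2$ once $C$ is large. The compositions in Theorems~\ref{thm:rdp} and~\ref{thm:dp}(a) remain private when the instances are chosen adaptively, so seeing all instances in advance also gains little.

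\begin{theorem}[The loss in $\delta$ is necessary]\label{thm:tight}
For every $k$ and $0<\epsilon\le1$ there is a task with a $(0,1-e^{-k})$-accurate, $(\epsilon,e^{-k})$-DP joint mechanism and with the following property. If $\cN$ has loss at most $1/2$ and $\cN^{\otimes k}$ is $(B\epsilon,e^{-L'})$-DP, where $B\ge1$ and $2\log(e/\epsilon)\le L'\le k$, then
\[
L'\log(L'/2)\le136Bk.
\]
\end{theorem}

Here $L=k$. For constant $B$ and $\epsilon\ge L^{-O(1)}$ the conclusion is $L'=O(L/\log L)$, which matches Theorem~\ref{thm:dp}(a).

In the proofs of Theorems~\ref{thm:rdp} and~\ref{thm:dp} we take $0<\eta\le1/5$ and obtain loss $a+5\eta$. Rescaling $\eta$ gives the statements above.

\subsection{A certificate of hardness for one instance}\label{sec:cert}

Fix $\lambda\ge1$ and put $\alpha=\lambda+1$. For $t\ge-1$ define $\xi(t)$ by
\begin{equation}\label{eq:xi}
(1+t)^{\alpha/\lambda}=1+\frac\alpha\lambda\,t+\frac1\lambda\,\xi(t).
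\end{equation}
Then $\xi(0)=\xi'(0)=0$, and $\xi''(t)=\frac\alpha\lambda(1+t)^{1/\lambda-1}$ is positive and nonincreasing. Hence $\xi(t)/t^2=\int_0^1(1-s)\xi''(st)\,ds$ is nonincreasing. Since $\xi(-1)=1$, we have $0\le\xi(t)\le t^2$.

For $J\ge3$ put $\Gamma=e^J-1$. For nonnegative vectors $P,P'$ on $\cY$, let
\[
\Phi_J(P,P')=\sum_y\ \max_{0\le\gamma\le\Gamma}\Big[\alpha\gamma\big(P(y)-P'(y)\big)-\xi(\gamma)P'(y)\Big].
\]
This is a one-sided R\'enyi moment, made linear beyond likelihood ratio $e^{J/\lambda}$. It is nonnegative, continuous, convex, positively homogeneous and nondecreasing in $J$. Merging outputs cannot increase it. The \emph{$J$-cost} of $\cN$ is $\max_{x\sim x'}\Phi_J(\cN(\cdot|x),\cN(\cdot|x'))$.

\begin{lemma}[From cost to privacy]\label{lem:convert}
Let $\cN$ have $J$-cost at most $\phi$.
\begin{enumerate}
\item[(i)] $\cN$ is $(\gamma/\lambda,\ \phi/(\gamma\lambda))$-DP for every $0<\gamma\le1$.
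\item[(ii)] $\cN^{\otimes k}$ is $\big(\epsilon',\ e^{2k\phi-\lambda\epsilon'}+k\phi/(\lambda\Gamma)\big)$-DP for every $\epsilon'\ge0$, also under adaptive composition.
\item[(iii)] If the bound on the cost holds for every $J$, then $\cN$ is $(\alpha,2\phi/\lambda)$-RDP.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:convert}. It therefore suffices to find an accurate mechanism of small cost. If there is none, duality provides the following object.

\begin{lemma}[Certificate]\label{lem:cert}
Let $0<\phi\le\eta^2/4$ and $\theta=\eta\phi/2$. Suppose that no single mechanism has loss at most $a+5\eta$ and $J$-cost at most $5\phi/\eta$. Then there are
\begin{itemize}
\item a distribution $\pi$ on $\cX$, and a $\pi$-reversible Markov kernel $K$ on its support that moves only between neighbors,
\item a function $u$ with values in $[0,2/\eta]$ and $\E_\pi u\le1-a-2\eta$,
\item numbers $\gamma_y(x,x')\in[0,\Gamma]$,
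\end{itemize}
such that for all $y$ and all $x$ in the support of $\pi$,
\begin{equation}\label{eq:cert}
\sum_{x'}K(x,x')\Big[\alpha\gamma_y(x,x')-\alpha\gamma_y(x',x)-\xi\big(\gamma_y(x',x)\big)\Big]\ \ge\ \theta\big(1-\ell(x,y)-u(x)\big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. One should think of $\gamma_y$ as a flow that leaves the inputs for which $y$ is a good answer. Define the \emph{score}
\[
v(x,y)=\theta\big(1-\ell(x,y)-u(x)-\theta\big),\qquad |v|\le2\phi .
\]
Call a pair $(\bx,\by)$ \emph{good} if $\sum_iv(x_i,y_i)\ge k\eta^2\phi/4$.

\begin{lemma}[Accuracy gives a large score]\label{lem:score}
Let $\bx\sim\pi^{\otimes k}$ and $\by\sim\cM(\bx)$. If $\cM$ has loss at most $a$, then $\E\sum_iv(x_i,y_i)\ge k\eta^2\phi/4$. If $\cM$ is $(a,p)$-accurate, then $(\bx,\by)$ is good with probability at least $\eta p$.
\end{lemma}
\begin{proof}
Note that $\theta(\eta-\theta)\ge\theta\eta/2=\eta^2\phi/4$. The first claim follows by linearity. For the second, Markov's inequality gives $\frac1k\sum_iu(x_i)\le1-a-\eta$ with probability at least $\eta$. Given such an $\bx$, we have $\bar\ell\le a$ with probability at least $p$, and then $\sum_iv\ge k\theta(\eta-\theta)$.
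\end{proof}

\subsection{Running the flow in time}\label{sec:sched}

We run the flow at a small constant speed and then slow it down. Let $T_0=\lceil\lambda\log J\rceil$, and set
\[
\tau_s=21\quad(0\le s\le T_0),\qquad \tau_{s+1}=\tau_s+\frac{\tau_s}{16(\lambda+\tau_s)}\quad(s\ge T_0),\qquad \mu_s=e^{-\tau_s}.
\]
Let $T$ be the first index $T\ge T_0$ with $\tau_T\ge J$. If $J\le\lambda$, each step from $T_0$ to $T$ multiplies $\tau_s$ by at least $1+1/(32\lambda)$. Therefore
\begin{equation}\label{eq:T}
\lambda\log J\le T\le35\lambda\log J\qquad\text{when }J\le\lambda .
\end{equation}
Define the outflow and its excess by
\[
o(x,y)=\sum_{x'}K(x,x')\gamma_y(x,x'),\qquad d_s(x,y)=\big(\mu_so(x,y)-1\big)_+ .
\]
Since $\mu_T\Gamma<1$, we have $d_T=0$.

\begin{lemma}[One step of the flow]\label{lem:flow}
For $0\le s<T$, all $y$, and all $x$ in the support of $\pi$,
\[
\sum_{x'}K(x,x')\big(1+\mu_s\gamma_y(x',x)\big)^{\alpha/\lambda}+\big(1-\mu_so(x,y)\big)_+^{\alpha/\lambda}\ \le\ 2+d_{s+1}(x,y)-\frac{\mu_s}\lambda\,v(x,y).
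\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The reason is that $\xi$ is strictly convex, so running at speed $\mu_s<1$ leaves a surplus in \eqref{eq:cert}. The surplus pays for the next reduction in speed.

A \emph{step} $e$ consists of a start $x$, an end $x'$, and one of three types: \emph{move}, \emph{rest} or \emph{store}. The reference law $Q$ draws $x\sim\pi$ and a uniform type. It draws $x'\sim K(x,\cdot)$ for a move and sets $x'=x$ otherwise. By reversibility, $Q$ is invariant under exchanging start and end. It does not depend on $y$.

Let $R_0,\dots,R_T\ge0$ satisfy $R_T=0$ and $|R_sv|\le1/2$; each proof makes its own choice. Define
\[
\rho_s(e,y)=\begin{cases}1+\mu_s\gamma_y(x,x')&\text{for a move,}\\ (1-\mu_so(x,y))_+&\text{for a rest,}\\ 1+R_sv(x,y)&\text{for a store.}\end{cases}
\]
Averaging over the steps that start at $x$ gives
\begin{equation}\label{eq:A}
A_s(x,y):=\E_Q[\rho_s(e,y)\mid\text{start}=x]=1+\frac{d_s(x,y)+R_sv(x,y)}3 .
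\end{equation}
Thus $A_0\ge1+R_0v/3$ rewards good answers, while $A_T=1$. Privacy will limit how much the weight can fall in between.

\subsection{Proof for R\'enyi DP}\label{sec:rdp}

\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Let $\lambda=\alpha-1$ and $\phi=100\lambda\epsilon'/(\mu_0\eta^3k)$. For a suitable $C=O(\eta^{-5})$, the assumption on $k$ gives $\phi\le\mu_0\eta^2/144$. Fix $J\ge3$, and suppose that the hypothesis of Lemma~\ref{lem:cert} holds.

Put $q=\lambda/\alpha$ and $R_s=\frac1\lambda\sum_{j=s}^{T-1}q^{j-s+1}\mu_j$. Then $R_s/q=R_{s+1}+\mu_s/\lambda$. Since $\sum_{j\ge1}q^j=\lambda$ and $q^{T_0}\le q^\lambda\le1/2$, we have $R_s\le\mu_0$ and $R_0\ge\mu_0/2$. Apply Lemma~\ref{lem:flow} to moves and rests, and \eqref{eq:xi} to stores:
\begin{equation}\label{eq:inflow}
\E_Q[\rho_s^{1/q}\mid\text{end}=x]\le\frac13\Big(3+d_{s+1}-\frac{\mu_sv}\lambda+\frac{R_sv}q+\frac{4\phi^2}\lambda\Big)\le e^{2\phi^2/\lambda}A_{s+1}(x,y).
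\end{equation}
The last inequality uses $A_{s+1}\ge5/6$.

Let $W_s=\E\prod_iA_s(x_i,y_i)$, where $\bx\sim\pi^{\otimes k}$ and $\by\sim\cM(\bx)$. Draw $k$ independent steps $e_i$ from $Q$. Their starts $\bx$ and ends $\bx'$ are neighbors. By \eqref{eq:A}, H\"older's inequality, RDP and \eqref{eq:inflow},
\begin{align*}
W_s&=\E\sum_{\by}\cM(\by|\bx)\prod_i\rho_s(e_i,y_i)\\
&\le\Big(\E\sum_{\by}\frac{\cM(\by|\bx)^\alpha}{\cM(\by|\bx')^{\lambda}}\Big)^{1/\alpha}\Big(\E\sum_{\by}\cM(\by|\bx')\prod_i\rho_s(e_i,y_i)^{1/q}\Big)^{q}
\le\Big(e^{\epsilon+2k\phi^2/\lambda}\,W_{s+1}\Big)^q .
\end{align*}
As $W_T=1$, iteration gives $\log W_0\le\lambda\epsilon+2k\phi^2$. Also $\log A_0\ge R_0v/3-\phi^2$, because $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence
\[
\log\E\exp\Big(\frac{R_0}3\sum_iv(x_i,y_i)\Big)\le\lambda\epsilon+3k\phi^2 .
\]
Now use Lemma~\ref{lem:score}. In case (a), Jensen's inequality bounds the left side below by $\mu_0\eta^2k\phi/24$. In case (b), the same bound holds after subtracting $\log\frac1{\eta p}\le\frac1\eta\log\frac2p$. Since $3k\phi^2\le\mu_0\eta^2k\phi/48$, both cases give
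\[
\mu_0\eta^2k\phi/48\le\lambda\epsilon'/\eta .
\]
This contradicts the choice of $\phi$.

So for every $J$, the mechanisms with loss at most $a+5\eta$ and $J$-cost at most $5\phi/\eta$ form a nonempty compact set. These sets decrease with $J$, so they have a common member. By Lemma~\ref{lem:convert}(iii), it is $(\alpha,1000\epsilon'/(\mu_0\eta^4k))$-RDP.
\end{proof}

\subsection{Proof for approximate DP}\label{sec:dp}

\noindent\textbf{Why not use H\"older's inequality again?}
Under $(\epsilon,\delta)$-DP an event of probability $\delta$ can dominate every $W_s$. We therefore follow individual walks, and make sure that they never depend on the output strongly enough to find such an event. To do so we let only a random subset of the coordinates walk, and start them at random times.

\begin{proposition}\label{prop:dp}
Let $\sigma=\mu_0\eta^4/96$ and $c_0=\sigma/1000$. Assume the hypotheses of Theorem~\ref{thm:dp}, with $c=\sigma/4$ and $C$ large enough in terms of $\eta$. Let
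\[
3\le J\le\frac{c_0L}{\log(L/\epsilon)},\qquad\lambda=\frac{c_0L}{\epsilon\log J}.
\]
Then some single mechanism has loss at most $a+5\eta$ and $J$-cost at most $L/(k\log J)$.
\end{proposition}

\begin{proof}
Let $\cM$ be the joint mechanism, and put $\phi=\eta^2L/(4k\log J)$. Then $\phi\le\eta^2/4$ and $5\phi/\eta\le L/(k\log J)$. So if the conclusion fails, Lemma~\ref{lem:cert} supplies a certificate.

We have $\log J\le\log(L/\epsilon)$, so $J\le\lambda$. By \eqref{eq:T},
\begin{equation}\label{eq:par}
\lambda\le T\le35c_0L/\epsilon,\qquad D:=TJ/\lambda\le35c_0L .
\end{equation}
This time take $R_s=\frac1\lambda\sum_{j=s}^{T-1}\mu_j$, and put $\beta=R_0\phi$. Since $\mu_0\log J\le R_0\le35\mu_0\log J$,
\begin{equation}\label{eq:beta}
|R_sv|\le2\beta,\qquad\mu_0\eta^2L/4\le k\beta\le9\mu_0\eta^2L .
\end{equation}
In particular $\beta\le\eta^2/24$ and $k\beta\le L/1000$.

\emph{Step 1: one walk.}
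Given $(x_0,y)$, define a walk $x_0,\dots,x_T$. From $x_s$ it takes the step $e_s=e$ with probability
\[
Q(e\mid\text{start}=x_s)\,\rho_s(e,y)/A_s(x_s,y).
\]
Let $I_s=\log\rho_s(e_s,y)$ for a move or a rest, and $I_s=0$ for a store. Set
\[
Z_0=1+R_0v(x_0,y)/3,\qquad Z_{s+1}=Z_se^{I_s/\lambda}.
\]
Let $\E_y$ denote expectation when $y$ is fixed and $x_0\sim\pi$. We claim that
\begin{equation}\label{eq:Z}
\E_y[Z_s\one\{x_s=x\}]\le\pi(x)A_s(x,y).
\end{equation}
This holds for $s=0$ by \eqref{eq:A}. If it holds for $s$, then $\E_y[Z_s\one\{e_s=e\}]\le Q(e)\rho_s(e,y)$. Multiply by $e^{I_s/\lambda}$ and sum over the steps that end at $x$. By Lemma~\ref{lem:flow} the result is at most
\[
\frac{\pi(x)}3\Big(2+d_{s+1}-\frac{\mu_sv}\lambda+1+R_sv\Big)=\pi(x)A_{s+1}(x,y).
\]

Extend the walk by $x_s=x_0$ for $s<0$ and $x_s=x_T$ for $s>T$, with $I_s=0$ outside $0\le s<T$. Define
\[
U_s=1\ \ (s<0),\qquad U_s=Z_s/\rho_s(e_s,y)\ \ (0\le s<T),\qquad U_s=Z_T\ \ (s\ge T).
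\]
By \eqref{eq:Z} and $A_T=1$, for every $s$ we have
\begin{equation}\label{eq:U}
\E_y\big[U_s\one\{(x_s,x_{s+1})=(x,x')\}\big]\le Q_s(x,x'),
\end{equation}
where $Q_s$ is a distribution on neighboring pairs that does not depend on $y$. It is the law of the endpoints under $Q$ when $0\le s<T$, and $\pi$ on the diagonal otherwise. By \eqref{eq:beta}, we also have
\begin{equation}\label{eq:Ulow}
\log U_s\ge-3\beta+\frac1\lambda\sum_{j<s}I_j-I_s .
\end{equation}

Next fix $(x_0,y)$. For $0\le s<T$ we have $I_s\le J$ and
\begin{equation}\label{eq:super}
\E[e^{-I_s}\mid e_0,\dots,e_{s-1}]\le\frac{1+R_sv(x_s,y)/3}{A_s(x_s,y)}\le1 .
\end{equation}
For $t\le J$ we have $t^2\le(2+J)(e^{-t}-1+t)$. This follows from Taylor's formula for $t\le0$, and from $e^{-t}\ge\frac{2-t}{2+t}$ for $t\ge0$. Also $e^t\le1+t+t^2$ for $t\le1$. Together with \eqref{eq:super}, these give
\begin{equation}\label{eq:mom}
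\E I_s\ge0,\qquad\E I_s^2\le2J\,\E I_s,\qquad\E e^{I_s/J}\le1+3\,\E I_s/J .
\end{equation}
Let $H=\frac1\lambda\sum_sI_s$, so that $Z_T=Z_0e^H$. By \eqref{eq:mom} and Cauchy--Schwarz,
\begin{equation}\label{eq:H}
0\le\E H\le D,\qquad\E H^2\le2D\,\E H .
\end{equation}

\emph{Step 2: the experiment.}
Fix an integer $r$ with $0\le r\le\lceil\log_2k\rceil$. Draw $\bx_0\sim\pi^{\otimes k}$ and $\by\sim\cM(\bx_0)$. Given these, run $k$ independent walks, marked by superscripts $(i)$. Independently make each coordinate \emph{active} with probability $2^{-r}$. An active coordinate gets an independent uniform delay $t_i\in\{0,\dots,T-1\}$. An inactive one gets $t_i=3T$, so it never starts. For $0\le t\le2T$ let
\[
\bx_t=\big(x^{(i)}_{t-t_i}\big)_{i\le k},\qquad\bU_t=\prod_iU^{(i)}_{t-t_i}.
\]
Consecutive tuples are neighbors, and all active walks have ended by time $2T$. Consider the event
\[
\mathcal B=\big\{\bU_t\ge e^{-L/2}\text{ for all }t<2T,\ \text{ and }\ \bU_{2T}\ge e^{\sigma L/2}\big\}.
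\]
Write $\Pr_r$ for probability in this experiment.

\emph{Step 3: privacy makes $\mathcal B$ rare.}
Condition on the delays. Let $\E_{\by}$ be the product of the expectations $\E_{y_i}$. The probability of $\mathcal B$ equals
\[
\sum_{\by}\E_{\by}\big[\cM(\by|\bx_0)\one_{\mathcal B}\big].
\]
Call $\by$ \emph{bad} for neighbors $(\bx,\bx')$ if $\cM(\by|\bx)>e^{2\epsilon}\cM(\by|\bx')$. By DP, the bad outputs have $\cM(\cdot|\bx)$-probability at most $\delta/(1-e^{-\epsilon})\le2\delta/\epsilon$.

Suppose that $\mathcal B$ occurs and that $t<2T$ is the first time at which $\by$ is bad for $(\bx_t,\bx_{t+1})$. Then $\cM(\by|\bx_0)\le e^{4\epsilon T}\cM(\by|\bx_t)$ and $1\le e^{L/2}\bU_t$. Apply \eqref{eq:U} in each coordinate. This case contributes at most
\[
e^{4\epsilon T+L/2}\ \E_{(\bx,\bx')\sim\bigotimes_iQ_{t-t_i}}\sum_{\by\text{ bad for }(\bx,\bx')}\cM(\by|\bx)\ \le\ e^{4\epsilon T+L/2}\,\frac{2\delta}\epsilon .
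\]
If $\mathcal B$ occurs and there is no such time, then $\cM(\by|\bx_0)\le e^{4\epsilon T-\sigma L/2}\,\bU_{2T}\,\cM(\by|\bx_{2T})$. By \eqref{eq:U}, this case contributes at most $e^{4\epsilon T-\sigma L/2}$.

By \eqref{eq:par}, $4\epsilon T\le0.14\sigma L$ and $4T/\epsilon\le L/\epsilon^2$. For large $C$ we conclude that
\begin{equation}\label{eq:rare}
\Pr\nolimits_r[\mathcal B]\le e^{4\epsilon T}\Big(\frac{4T}\epsilon e^{-L/2}+e^{-\sigma L/2}\Big)\le e^{-\sigma L/3}.
\end{equation}

\emph{Step 4: accuracy makes $\mathcal B$ likely for some $r$.}
Condition on a good pair $(\bx_0,\by)$. Let $r$ be the least nonnegative integer for which
\[
G:=2^{-r}\sum_i\E H^{(i)}\le L/48 .
\]
Since $\E H^{(i)}\le D\le L/48$, this $r$ is in the allowed range. We show that $\mathcal B$ has conditional probability at least $1/2$ for this $r$.

Fix $t\le2T$. By \eqref{eq:super}, independence and $\lambda\ge1$, for every $b\ge0$,
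\begin{equation}\label{eq:lowtail}
\Pr\Big[\frac1\lambda\sum_i\sum_{j<t-t_i}I^{(i)}_j<-b\Big]\le e^{-b}.
\end{equation}
Averaging over the delay gives $\E I^{(i)}_{t-t_i}\le2^{-r}(\lambda/T)\E H^{(i)}\le2^{-r}\E H^{(i)}$. By \eqref{eq:mom} and independence,
\[
\Pr\Big[\sum_iI^{(i)}_{t-t_i}>L/8\Big]\le e^{(3G-L/8)/J}\le e^{-L/(16J)} .
\]
Combine this with \eqref{eq:Ulow} and with \eqref{eq:lowtail} for $b=L/8$. The first requirement of $\mathcal B$ then fails with probability at most
\[
4Te^{-L/(16J)}\le(L/\epsilon)^{1-1/(16c_0)}\le0.1 .
\]

For the second requirement, write $\log\bU_{2T}=\sum_{i\text{ active}}\big(\log Z_0^{(i)}+H^{(i)}\big)$.

If $r=0$, all coordinates are active. Since the pair is good, \eqref{eq:beta} gives
\[
\sum_i\log Z_0^{(i)}\ge k\eta^2\beta/12-k\beta^2\ge k\eta^2\beta/24\ge\sigma L .
\]
By \eqref{eq:lowtail} with $b=3$, we have $\log\bU_{2T}\ge\sigma L-3\ge\sigma L/2$ with probability at least $0.9$.

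If $r>0$, then $G>L/96$. The sum of $H^{(i)}$ over active coordinates has mean $G$, and by \eqref{eq:H} its variance is at most $2DG$. By Chebyshev's inequality it is at least $G/2$, except with probability $8D/G\le0.1$. As $\log Z_0\ge-\beta$, we then have $\log\bU_{2T}\ge L/192-L/1000\ge\sigma L/2$.

\emph{Step 5: conclusion.}
Sum over $r$, and use Step 4, Lemma~\ref{lem:score} and \eqref{eq:rare}:
\[
\frac\eta2\,e^{-\sigma L/4}\ \le\ \sum_r\Pr\nolimits_r[\mathcal B]\ \le\ (2+\log_2k)\,e^{-\sigma L/3}.
\]
This is false when $L\ge C\log\log k$ and $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
The hypotheses give $L\ge C$ and $\log(1/\epsilon)\le L/C$. So $L/\log(L/\epsilon)$ exceeds any given constant once $C$ is large.

For (a), apply Proposition~\ref{prop:dp} with $J=c_0L/\log(L/\epsilon)$. The cost is at most $\lambda\epsilon/(c_0k)$, and $\lambda\epsilon\ge J$. Lemma~\ref{lem:convert}(ii) with $\epsilon'=(1+2/c_0)\epsilon$ gives
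\[
\delta'\le e^{-J}+1/(c_0\Gamma)\le e^{-J/2}.
\]
For (b), apply the proposition with $J=3$. The cost is at most $L/k$ and $\lambda=c_0L/(\epsilon\log3)$. Use Lemma~\ref{lem:convert}(i) with $\gamma=t\sqrt{L/k}$.
\end{proof}

\subsection{A task on which joint mechanisms do better}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $m=\lceil e^k\rceil$ and $\Delta=\lceil16k/\epsilon\rceil$. An input is a histogram on $m$ candidates in which one candidate $j$ has $h\in\{0,\dots,\Delta\}$ votes and the others have none. Neighbors differ by adding or removing at most one vote. An output is a candidate or $\perp$. The loss is $1$ if $h=\Delta$ and the output is not $j$, and is $0$ otherwise.

The joint mechanism draws $z\in\mathbb R^k$ with density proportional to $e^{-\epsilon\|z\|_\infty}$, as in \citet{ht10} and \citet{su16}. It outputs $j_i$ if $h_i>0$ and $h_i+z_i>\Delta/2$, and $\perp$ otherwise. Since $\epsilon\|z\|_\infty$ has the Gamma$(k,1)$ law,
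\[
\Pr[\|z\|_\infty\ge\Delta/2]\le2^ke^{-4k}\le e^{-3k}.
\]
This proves accuracy. Two neighboring tuples can be written with the same labels $j_i$. For those labels, the rule without the test $h_i>0$ is a post-processing of the $\epsilon$-DP vector $(h_i+z_i)_i$. The test changes the output with probability at most $e^{-3k}$. So the mechanism is $(\epsilon,(1+e)e^{-3k})$-DP, and hence $(\epsilon,e^{-k})$-DP.

Now let $\cN$ be as in the statement. Choose a candidate $j$ that $\cN$ outputs with probability at most $1/m$ on the empty histogram. Let $p_h$ be the probability of output $j$ when $j$ has $h$ votes. Then $p_\Delta\ge e^{-1}$ and $p_0\le e^{-k}$.

Suppose that $h\ge1$ and $p_h\ge e^{-b}$ with $1\le b\le L'/2$. Let $t=\lfloor L'/(2b)\rfloor$, so that $L'/(4b)\le t\le k$ and $p_h^t\ge e^{-L'/2}$. Privacy on $t$ coordinates gives
\[
e^{B\epsilon}p_{h-1}^t\ge p_h^t-e^{-L'}\ge(1-e^{-L'/2})\,p_h^t\ge e^{-B\epsilon}p_h^t .
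\]
Thus $p_{h-1}\ge\exp(-b(1+8B\epsilon/L'))$. If $(1+8B\epsilon/L')^\Delta\le L'/2$, induction from $h=\Delta$ would give $p_0\ge e^{-L'/2}>e^{-k}$. Hence $L'\log(L'/2)\le8B\epsilon\Delta\le136Bk$.
\end{proof}

\subsection{Application to PATE with multi-label classification}\label{sec:pate}

In the user-counting setting of \citet{zw22}, each voter may vote for any subset of $m$ labels. With $k$ queries, a ballot is an element of $\mathcal U=\{0,1\}^{k\times m}$, and a dataset is any finite multiset of ballots. An aggregator sees the ballots, so it knows which votes on different queries came from the same voter. This extra knowledge does not help.

Let $\ell$ be a loss on vote histograms that is unchanged when the same number is added to all $m$ counts. Losses for selection and ranking that depend only on differences of counts are of this kind. For any $n$, it defines a task on $\cX=\{0,\dots,n\}^m$, with $h\sim h'$ if $\|h-h'\|_\infty\le1$.

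\begin{proposition}\label{prop:ballots}
Let $\cA$ be an aggregator that is $(\epsilon,\delta)$-DP, or $(\alpha,\epsilon)$-RDP, under replacement of one ballot. Suppose that it has loss at most $a$, or is $(a,p)$-accurate, on all datasets. Then for every $n$ some joint mechanism on $\cX^k$ has the same privacy and accuracy.
\end{proposition}
\begin{proof}
We average over datasets with the same counts, in the spirit of \citet{bdkt12}. Let $F:\mathbb Z^{\mathcal U}\to\mathbb Z^{k\times m}$ be the linear map from ballot multiplicities to counts. Let $S$ be its right inverse that uses only single-vote ballots. Fix a basis of the lattice $\ker F$, and let $W$ have independent uniform coefficients in $\{1,\dots,N\}$ in this basis. Put $\mathsf D(\bx)=B\one+S\bx+W$, with the integer $B$ so large that all multiplicities are always positive. The counts of $\mathsf D(\bx)$ are $\bx$ plus a constant. So $\cM_N(\bx)=\cA(\mathsf D(\bx))$ is as accurate as $\cA$.

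If $\bx$ and $\bx'$ are neighbors, then $\bx'-\bx=b'-b$ for two ballots $b,b'$. Replace one copy of $b$ in $\mathsf D(\bx)$ by $b'$. The result is $\mathsf D(\bx')$ with $W$ shifted by a fixed vector of $\ker F$. The shift changes the law of $W$ by $o(1)$ in total variation as $N\to\infty$. Both privacy conditions define closed convex sets of pairs of distributions. Hence any limit point of $\cM_N$ has the required properties.
\end{proof}

Theorems~\ref{thm:rdp} and~\ref{thm:dp} therefore apply to all such aggregators. Within the stated losses, each can be replaced by one that sees only counts and labels one query at a time.

\begin{example}[Stability without a promise]
Fix $1\le j<m$ and an integer $\Delta\ge1$. Charge loss $1$ if the $j$th and $(j+1)$st largest counts differ by at least $\Delta$ and the output is not the top-$j$ set. Charge nothing otherwise. Suppose that an $(\epsilon,\delta)$-DP aggregator is $(1/5,\delta^c)$-accurate, with parameters as in Theorem~\ref{thm:dp} for $\eta=1/20$. Part (b) gives a single mechanism of loss at most $1/4$ whose laws on neighbors are within $O(\epsilon_0)$ in total variation. For distinct $j$-sets $V,V'$, the histograms $\Delta\one_V$ and $\Delta\one_{V'}$ are $\Delta$ steps apart and require different answers. Hence
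\[
\Delta=\Omega\big(\sqrt{k\log(1/\delta)}/\epsilon\big).
\]
This is the rate that \citet{su16} proved for marginals, obtained here from a two-point argument.
\end{example}

\noindent\textbf{Connection to propose-test-release.}
The methods of \citet{zw22} and \citet{btt18} may stop when a stability test fails, or fails too often. They save privacy when all, or almost all, parts of the input are stable. Our theorems do not apply under such a promise on the whole tuple. They show that the saving cannot survive if the loss must be small on every tuple, even when unstable instances are charged nothing.

\section{Conclusion}

For every task, independent composition is within a constant factor of the best joint mechanism under RDP, at orders from $2$ up to a constant times $k/\epsilon$. Under $(\epsilon,\delta)$-DP it also loses a doubly logarithmic factor in $\log(1/\delta)$, and this loss can be necessary.

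The results have limits. The constants are large and depend on the additive slack $\eta$. The single mechanism solves a convex program in $|\cX||\cY|$ variables and need not be efficient. We do not know whether the term $\log(1/\epsilon)$ in Theorem~\ref{thm:dp}(a) is needed. Finally, Proposition~\ref{prop:ballots} uses very many voters, so we obtain no bound on sample complexity for a table with a fixed number of linked rows.

\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:convert} converts the cost $\Phi_J$ into privacy guarantees. Appendix~\ref{app:proofs} proves Lemmas~\ref{lem:cert} and~\ref{lem:flow}.

\section{Conversion and composition rules}\label{app:convert}

Let $\psi(p,q)=\max_{0\le\gamma\le\Gamma}[\alpha\gamma(p-q)-\xi(\gamma)q]$ be the summand of $\Phi_J$. Since $\xi'(\gamma)=\alpha((1+\gamma)^{1/\lambda}-1)$, for $w\ge0$ we have
\begin{equation}\label{eq:F}
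F_\alpha(w):=w^\alpha-1-\alpha(w-1)=\max_{\gamma\ge-1}\big[\alpha\gamma(w-1)-\xi(\gamma)\big].
\end{equation}
The maximum is attained at $\gamma=w^\lambda-1$.

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Let $P,P'$ be the output laws on two neighbors.

(i) In the definition of $\Phi_J$, use the given $\gamma$ on an event $S$ and $0$ elsewhere. This gives $\alpha\gamma(P(S)-P'(S))-\gamma^2P'(S)\le\phi$. Hence $P(S)\le(1+\gamma/\lambda)P'(S)+\phi/(\gamma\lambda)$.

(ii) Put $\tilde p=\min\{p,e^{J/\lambda}q\}$. If $p\ge q$, the best $\gamma$ is the smaller of $\Gamma$ and $(p/q)^\lambda-1$. So
\[
\psi(p,q)=qF_\alpha(\tilde p/q)+\alpha\Gamma(p-\tilde p),
\]
where the first term is $0$ if $q=0$. If $p<q$, let $\gamma=1-(p/q)^\lambda\in[0,1]$. Since $\xi(\gamma)\le\xi(-\gamma)$, \eqref{eq:F} gives
\[
qF_\alpha(p/q)=\alpha\gamma(q-p)-\xi(-\gamma)q\le\psi(q,p).
\]
Let $\tilde P=\min\{P,e^{J/\lambda}P'\}$. Sum these relations over $y$, and use both $\Phi_J(P,P')\le\phi$ and $\Phi_J(P',P)\le\phi$:
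\begin{equation}\label{eq:trunc}
1-|\tilde P|\le\frac\phi{\alpha\Gamma},\qquad\sum_y\frac{\tilde P(y)^\alpha}{P'(y)^\lambda}=1+\alpha(|\tilde P|-1)+\sum_yP'(y)F_\alpha\Big(\frac{\tilde P(y)}{P'(y)}\Big)\le1+2\phi .
\end{equation}
Over $k$ rounds, the product of the measures $\tilde P$ lies below the true output law and misses mass at most $k\phi/(\alpha\Gamma)$. For this product, the sum in \eqref{eq:trunc} is at most $e^{2k\phi}$. Both facts also hold for adaptively chosen pairs, by summing out the last round first. By Markov's inequality, the product gives mass at most $e^{2k\phi-\lambda\epsilon'}$ to the outputs where it exceeds $e^{\epsilon'}$ times the neighboring law. This proves (ii).

(iii) Let $J\to\infty$ in \eqref{eq:trunc}. Then $\tilde P\to P$, so $\sum_yP(y)^\alpha P'(y)^{-\lambda}\le e^{2\phi}$.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
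A constant mechanism has cost $0$, so the hypothesis implies $a+5\eta<1$. Put $g=1-\ell$ and $g_0=1-a-4\eta\in(0,1)$.

\emph{Removing the normalization.}
We claim that no family of nonnegative vectors $f_x$ on $\cY$ satisfies
\begin{equation}\label{eq:system}
|f_x|\le1,\qquad\sum_yg(x,y)f_x(y)\ge g_0,\qquad\Phi_J(f_x,f_{x'})\le\phi\qquad\text{for all }x\sim x'.
\end{equation}
Given such a family, add a new output of mass $1+\eta-|f_x|$ and divide by $1+\eta$. Then merge the new output into any element of $\cY$. The resulting mechanism has loss at most $1-g_0/(1+\eta)\le a+5\eta$.

Taking $\gamma=\sqrt\phi$ for all outputs shows that $\alpha\big||f_x|-|f_{x'}|\big|\le2\sqrt\phi$. Let $p,q\ge\eta$ be the masses of the new output on two neighbors, before the division. If $p\le q$, then $\psi(p,q)=0$. Otherwise $t=\alpha(p/q-1)\le2\sqrt\phi/q\le1$, and
\[
\psi(p,q)\le qF_\alpha(p/q)\le q(e^t-1-t)\le qt^2\le4\phi/\eta .
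\]
So the mechanism has cost at most $5\phi/\eta$, contrary to the hypothesis.

\emph{Multipliers.}
We use the following theorem of \citet{fgh57}. If finitely many real convex functions on a convex set are never all negative, then some nontrivial nonnegative combination of them is nonnegative on the whole set. Applied to \eqref{eq:system}, it gives nonnegative $u_0,w$ on $\cX$ and $\nu$ on neighboring pairs, not all zero, such that for all $f\ge0$,
\[
\sum_{x\sim x'}\nu(x,x')\Phi_J(f_x,f_{x'})-\sum_{x,y}\big(w(x)g(x,y)-u_0(x)\big)f_x(y)\ \ge\ |\nu|\phi+|u_0|-|w|g_0 .
\]
Taking $f=0$ gives $|\nu|\phi+|u_0|\le|w|g_0$. So $w\ne0$, and we scale to $|w|=1$. Then $|u_0|\le g_0$ and $|\nu|\le1/\phi$. The left side is positively homogeneous in $f$ and bounded below, so it is nonnegative.

\emph{Making the multipliers reversible.}
Let
\[
b(x)=\theta\sum_{x'}\big(\nu(x,x')+\nu(x',x)\big)+\eta u_0(x),\qquad\text{so that }|b|\le2\eta .
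\]
Let $\bar\nu(x,x')=\theta(\nu(x,x')+\nu(x',x))$, with mass added on the diagonal to make its marginal equal to $w+b$. Since $\bar\nu\ge\theta\nu$, $\Phi_J\ge0$ and $g\le1$, for all $f\ge0$ we have
\begin{equation}\label{eq:dual}
\sum_{x\sim x'}\bar\nu(x,x')\Phi_J(f_x,f_{x'})-\theta\sum_{x,y}\big((w+b)(x)\,g(x,y)-(u_0+b)(x)\big)f_x(y)\ge0 .
\end{equation}
On the support of $w+b$ define
\[
\pi=\frac{w+b}{1+|b|},\qquad K(x,x')=\frac{\bar\nu(x,x')}{(w+b)(x)},\qquad u=\frac{u_0+b}{w+b}.
\]
Then $K$ is $\pi$-reversible, $u\le1/\eta+1\le2/\eta$, and $\E_\pi u\le g_0+2\eta=1-a-2\eta$.

\emph{The flow.}
The left side of \eqref{eq:dual} is a maximum over the numbers $\gamma_y(x,x')\in[0,\Gamma]$. The function being maximized is continuous, concave in $\gamma$ and linear in $f$. Restrict $f$ to the simplex and apply the minimax theorem. It gives one choice of $\gamma$ for which the coefficient of every $f_x(y)$ is nonnegative. Dividing that coefficient by $(w+b)(x)$ gives \eqref{eq:cert}.
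\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Fix $x,y,s$. Write $\mu=\mu_s$, $\tau=\tau_s\ge21$, $z=\mu o$ and $\kappa=\tau/(16(\lambda+\tau))$. Then $0\le\mu-\mu_{s+1}\le\kappa\mu$. Let $\gamma$ denote the random variable $\gamma_y(x',x)$, where $x'\sim K(x,\cdot)$. Put
\[
v_0=v+\theta^2\le\theta,\qquad\Lambda=\alpha(o-\E\gamma)-v_0,\qquad S=\mu\Lambda-\E\,\xi(\mu\gamma).
\]
By \eqref{eq:cert}, $\Lambda\ge\E\,\xi(\gamma)$. By convexity of $\xi$,
\begin{equation}\label{eq:S}
S\ge\E[\mu\xi(\gamma)-\xi(\mu\gamma)]\ge0 .
\end{equation}
Expand both powers in the lemma using \eqref{eq:xi}, and substitute $\alpha\E\gamma=\alpha o-\Lambda-v_0$. The left side of the lemma becomes
\[
2+d_s-\frac{\mu v_0}\lambda-\frac1\lambda\Big[S-\xi(-\min\{z,1\})-d_s\Big].
\]
So we must show that
\begin{equation}\label{eq:need}
S+\mu\theta^2\ge\xi(-\min\{z,1\})+d_s+\lambda(d_s-d_{s+1}).
\end{equation}
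The right side is at most $z^2$ if $z\le1$, and at most $z(1+\lambda\kappa)$ if $z>1$. There are three cases.

\emph{Case 1: $o<10\theta$.} Then $z\le1$ and $z^2\le100\mu^2\theta^2\le\mu\theta^2$. So \eqref{eq:need} follows from $S\ge0$.

\emph{Case 2: $\E\gamma\ge o/4$.} The function $\omega(t)=\log\frac{1+t}{1+\mu t}$ is increasing and concave on $[0,\infty)$, with $\omega(0)=0$. Moreover,
\[
\frac{d}{dt}\big[\mu\xi(t)-\xi(\mu t)\big]=\mu\alpha\big[(1+t)^{1/\lambda}-(1+\mu t)^{1/\lambda}\big]\ge\mu\,\omega(t).
\]
The integral of $\omega$ is convex and increasing. So \eqref{eq:S} and Jensen's inequality give
\[
S\ge\mu\int_0^{o/4}\omega(t)\,dt\ge\frac z8\,\omega\Big(\frac z{8\mu}\Big).
\]
Since $\tau\ge21$, we have $\omega(1/(8\mu))\ge\tau-\log9\ge8+\tau/2$. Monotonicity and concavity of $\omega$ now give $S\ge z\min\{z,1\}(1+\tau/16)$. As $\lambda\kappa\le\tau/16$, this proves \eqref{eq:need}.

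\emph{Case 3: $o\ge10\theta$ and $\E\gamma<o/4$.} Since $\alpha\ge2$, we have $\Lambda\ge0.75\alpha o-\theta\ge0.7\alpha o$. Comparing second derivatives, with $1+\mu t\ge\mu(1+t)$, gives $\xi(\mu t)\le\mu^{1+1/\lambda}\xi(t)$ for $t\ge0$. Also $1-\mu^{1/\lambda}=1-e^{-\tau/\lambda}\ge\tau/(\lambda+\tau)$. Therefore
\[
S\ge\mu(1-\mu^{1/\lambda})\Lambda\ge0.7\,z\chi,\qquad\text{where }\chi=\frac{\alpha\tau}{\lambda+\tau}\ge\frac{2\tau}{1+\tau}\ge1.9 .
\]
Finally $\lambda\kappa\le\chi/16$ and $(0.7-1/16)\cdot1.9>1$. Hence $S\ge z(1+\lambda\kappa)$, which proves \eqref{eq:need}.
\end{proof}

\end{document}
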